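# Regret Lower Bounds for Randomized Least-Squares Value Iteration under Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price of exploring through independent Gaussian perturbations of least-squares value estimates. Zanette et al. (2020) bounded the regret of OPT-RLSVI in low-rank Markov decision processes by $\widetilde O(d^2H^2\sqrt T)$, for $d$ features, horizon $H$ and $T$ steps. We prove that, with their ridge parameter, this rate is tight up to logarithms for every schedule of noise levels and default thresholds. Changing the ridge parameter can save at most a factor $\sqrt d$, and no power of $H$. We also show that misspecification $\epsilon$ costs $\widetilde\Omega(\epsilon dH^{3/2}T)$ under every tuning, which corrects the simplified form of their bound. To our knowledge, these are the first lower bounds that separate optimally tuned RLSVI from optimistic value iteration in low-rank MDPs.

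## 1 Introduction

Randomized least-squares value iteration (RLSVI) explores by adding Gaussian noise to each regression in approximate value iteration (Osband et al., 2016). Its worst-case guarantees in tabular problems have improved steadily (Russo, 2019; Agrawal et al., 2021), and a variant with one shared random seed is nearly optimal there (Xiong et al., 2022).

With linear function approximation a wide gap remains. The minimax regret in low-rank MDPs is $\widetilde\Theta(dH\sqrt T)$ (Zhou et al., 2021; He et al., 2023). Plain optimistic value iteration attains $\widetilde O(d^{3/2}H^{3/2}\sqrt T)$ (Jin et al., 2020), as does taking the maximum of many perturbed estimates (Ishfaq et al., 2021). For OPT-RLSVI, which draws one perturbation per step, Zanette et al. (2020) obtained $\widetilde O(d^2H^2\sqrt T)$. They asked whether the extra $\sqrt{dH}$ is needed.

Their analysis sets the noise to $\sqrt H$ times a confidence radius made of three terms: environment noise, regularization and misspecification. This choice guards against estimation errors that all point against the optimal policy, in every coordinate and at every step. One might expect this never to happen on data that the algorithm collects itself.

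We show that it does happen. Each of the three sources of error can bias a direction fixed in advance, and the biases of $\Theta(H)$ steps can be made to add up. Below a critical noise level, the algorithm then abandons the optimal action. Above that level, it explores too much. All our initial states are fixed before learning starts.

## 2 Preliminaries

We use the setting of Zanette et al. (2020). An MDP has horizon $H$, rewards $r_t(s,a)\in[0,1]$ and transition kernels $\mathbb P_t$. Action sets may depend on the state and step. The agent plays $K$ episodes from arbitrary initial states $s_{1k}$. We write $T=HK$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_{1k}).$$

**Assumption 1 (Approximately low-rank MDP).** There are known features $\phi_t(s,a)\in\mathbb R^d$ and unknown $\theta^r_t,\psi_t(s')\in\mathbb R^d$ with
$$r_t(s,a)=\phi_t(s,a)^\top\theta_t^r,\qquad \|\mathbb P_t(\cdot|s,a)-\phi_t(s,a)^\top\psi_t(\cdot)\|_1\le\epsilon .$$
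Moreover $\|\phi_t(s,a)\|_2\le2$, $\|\theta^r_t\|_2\le d$ and $\sum_{s'}\|\psi_t(s')\|_2\le d$.

These norm bounds are within the range for which Zanette et al. state their rate. All our MDPs are finite.

## 3 Algorithm

A *tuning* consists of a ridge parameter $\lambda>0$ and deterministic sequences $\sigma_k\ge0$ and $\alpha_k\in(0,\infty]$. It may depend on $d,H,K,\epsilon$. In episode $k$, for $t=H,\dots,1$, OPT-RLSVI computes
$$\Sigma_{tk}=\lambda I_d+\sum_{i<k}\phi_{ti}\phi_{ti}^\top,\qquad \widehat\theta_{tk}=\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\big[r_{ti}+\overline V_{t+1,k}(s_{t+1,i})\big].$$
It draws a fresh *pseudonoise* $\xi_{tk}\sim\mathcal N(0,\sigma_k^2\Sigma_{tk}^{-1})$ and sets $\overline\theta_{tk}=\widehat\theta_{tk}+\xi_{tk}$. With $\phi=\phi_t(s,a)$ and the default value $B_t=H-t+1$,
$$\overline Q_{tk}(s,a)=\begin{cases}\phi^\top\overline\theta_{tk}&\text{if }\|\phi\|_{\Sigma_{tk}^{-1}}\le\alpha_k,\\ B_t&\text{if }\|\phi\|_{\Sigma_{tk}^{-1}}\ge2\alpha_k,\\ \text{any convex combination of the two}&\text{otherwise.}\end{cases}$$
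Here $\overline V_{tk}=\max_a\overline Q_{tk}$ and $\overline V_{H+1,k}=0$. The agent acts greedily and breaks ties uniformly or by a fixed order. Taking $\alpha_k=\infty$ gives RLSVI without a default value.

## 4 Main Result

For a large absolute constant $C_0$, we assume $K\ge2$ and
$$C_0\log K\le\min\{d,H\},\qquad \max\{d,H,\lambda,\epsilon\sqrt K\}\le K^{1/C_0}.\tag{1}$$
Thus $K$ is at least polynomial and at most exponential in the other parameters.

**Theorem 1.** *Under (1), for every tuning there are an MDP satisfying Assumption 1 and a deterministic sequence of initial states such that*
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c}{\log K}\Big(d^{3/2}H^2\sqrt T+\sqrt\lambda\,d^2H^2\sqrt T+\epsilon dH^{3/2}T\Big),$$
*where $c>0$ is an absolute constant.*

The main step is a lower bound on the noise that the algorithm needs. For a small absolute constant $c_0$, define
$$\beta=H\max\{\sqrt d,\ \sqrt\lambda\,d,\ \epsilon\sqrt K\},\qquad\sigma_\star=\frac{c_0\sqrt H\,\beta}{\log K}.\tag{2}$$

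**Theorem 2.** *Under (1), suppose $\sigma_k\le\sigma_\star$ for all $k$. Then $\mathbb E\,\mathrm{Regret}(K)\ge cK^{2/3}/\log^2K$ on an instance of the same kind with at most two actions per state and $O(d)$ states per step.*

**Comparison with Zanette et al. (2020).** Their Theorem 1 takes $\lambda=1$ and, for $\epsilon=0$, gives regret $\widetilde O(d^2H^2\sqrt T+d^4H^5)$ with high probability. The second term is of lower order under (1). At $\lambda=1$, the worst-case regret of the best tuning is therefore $\widetilde\Theta(d^2H^2\sqrt T)$.

Their simplified bound also lists a misspecification term $\epsilon dH(1+\epsilon dH^2)T$. No tuning achieves this. Take $d=H=\lfloor K^{1/(2C_0)}\rfloor$ and $\epsilon=d\sqrt{H/K}$. That bound is then $\widetilde O(d^2H^2\sqrt T)$, while Theorem 1 gives $\widetilde\Omega(d^2H^{5/2}\sqrt T)$. The discrepancy comes from their final substitution. It takes the misspecification part of their radius $\sqrt{\gamma_K}$ to be $\epsilon\sqrt{dHT}$, whereas their definitions give $\epsilon dH\sqrt T$. Their general bound in terms of $\sigma$ is consistent with ours.

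**Comparison with Jin et al. (2020).** The $d^2$ term of Theorem 1 uses the full norm allowance of Assumption 1. The $d^{3/2}$ term survives under the stricter normalization of Jin et al.

**Corollary 3.** *Under (1), every tuning has expected regret at least $cd^{3/2}H^2\sqrt T/\log K$ on an exactly low-rank MDP with $\|\phi_t\|_2\le1$, $\|\theta_t^r\|_2\le\sqrt d$ and $\|\sum_{s'}|\psi_t(s')|\|_2\le\sqrt d$, where the absolute value is coordinatewise.*

Up to logarithms, optimally tuned OPT-RLSVI thus loses at least $\sqrt H$ to their LSVI-UCB, and at least $\sqrt d\,H$ to the minimax rate.

**Comparison with Hamidi and Bayati (2020).** This is the closest earlier lower bound. It shows that linear Thompson sampling *without* variance inflation can have linear regret in bandits. We borrow its idea of biasing many independent coordinates and exposing their sum, and our regularization example resembles its prior-shift example. Its adaptivity bias arises because choices react to estimated rewards, an effect that weakens as the pseudonoise grows. Ours acts through the design matrix and does not weaken. The accumulation over steps has no bandit counterpart.

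**Comparison with other lower bounds.** Lattimore (2023) and Lin et al. (2023) show that adaptive designs can inflate the error of a fixed linear functional by $\sqrt d$. There the design rule is chosen for that purpose, while we must induce the algorithm to produce it. Our misspecification example adapts the small-feature construction that Lattimore et al. (2020) use against LinUCB. Jaiswal et al. (2026) lower bound the cost of a given inflation in bandits, analogously to our Lemma 11. Zhang et al. (2026) prove gap-dependent lower bounds for optimistic value iteration.

## 5 Proof Outline

The proof has three parts: the cost of large noise, a bias at each step, and a way to add these biases. Full proofs are in the appendix.

### 5.1 The Cost of Large Noise

On a chain with hypercube action sets, the pseudonoise keeps flipping a constant fraction of $\Theta(dH)$ signs. This costs $\Omega(\sigma dH\sqrt K)$. At $\sigma=\sigma_\star$ this is the bound of Theorem 1, so it remains to rule out smaller noise.

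### 5.2 Biased Directions

At each of $\Theta(H)$ steps we produce a fixed vector $v$ with $\|v\|_{\Sigma^{-1}}=O(1)$ whose value is underestimated by $\Theta(\beta)$.

The difficult case is environment noise. One transition moves an estimate by at most $H$, which a pseudonoise with $\sigma\gg H$ hides. However, the outcome of a transition is a state, and visiting that state changes the next design matrix. We arrange that a bad outcome shrinks the pseudonoise in a direction that makes a certain action attractive. The probability of choosing that action then falls from at least $2/3$ to about $1/2$, however large $\sigma$ is.

Playing this action dilutes the original sample. Good outcomes are therefore diluted more than bad ones. Over $\Theta(d)$ coordinates this gives a bias of order $H\sqrt d$.

### 5.3 Failure of Stochastic Optimism

We next build a corridor whose optimal action contains a small multiple $\kappa v$ at every step. This alone does not suffice. If the algorithm always plays that action, its own samples correct the bias.

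We therefore add a slightly worse action without $v$. The algorithm initially plays it a constant fraction of the time, which preserves a constant fraction of the bias. We then reveal that this action is worse, through episodes that avoid the corridor.

From then on, the error in the corridor's value is a Gaussian random walk. Its drift is of order $-H\kappa\beta$ and its fluctuations are $\widetilde O(\sqrt H\kappa\sigma)$. For $\sigma\le\sigma_\star$ the drift dominates, and the algorithm never enters the corridor again.

## 6 Concluding Remarks

The $\sqrt H$ noise inflation of OPT-RLSVI, and the resulting $H^2\sqrt T$ regret, cannot be removed by tuning. At $\lambda=1$ the factor $d^2$ is also tight under Assumption 1. For small $\lambda$, or under the normalization of Corollary 3, we leave a gap of $\sqrt d$.

Our instances use varying initial states, and the large-noise instance uses exponentially many actions. The results do not cover weighted regression, correlated perturbations, or noise levels that depend on the step or the data.

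# Appendix

## A Notation

Set
$$L=\log K,\quad n=\lceil K^{2/3}\rceil,\quad M=\lceil K^{5/6}\rceil,\quad m=\lfloor d/100\rfloor,\quad h=\lfloor H/2\rfloor-1,\quad I=\{2,\dots,h+1\}.$$
For $t\in I$ we have $B_{t+1}\ge H/2$. The standard normal distribution function is $\Phi$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed, and $C_0$ is chosen last. Condition (1) forces $K\to\infty$ as $C_0\to\infty$, and $o(1)$ refers to this limit, uniformly in all other parameters.

The letter $G$ denotes any factor bounded by $K^{C/C_0}$, such as a fixed polynomial in $d,H,L,\lambda,\epsilon\sqrt K$. A quantity is **negligible** if its absolute value is at most $G/\sqrt M$. We write $x\approx y$ when $x-y$ is negligible. Negligible quantities are $o(n^{-1/2})$, even after summing over $H$ steps.

We usually drop the episode index. The **width** of $x$ at step $t$ is $\|x\|_{\Sigma_t^{-1}}$. It never increases over episodes. A state-action pair is **settled** if its feature has width at most $L/\sqrt n$, and a state is settled if all its pairs are. We use the elementary facts of Lemma 13 throughout.

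## B Building Blocks

**Coordinates.** Bold letters are distinct standard basis vectors. At each step, a coordinate has a *reward*, its entry of $\theta_t^r$, and a *measure*, its entry of $\psi_t(\cdot)$. Both are zero unless specified. A *main* coordinate carries a probability measure, and a *side* coordinate carries a signed measure of total mass zero.

Every feature is one main coordinate plus a combination of side coordinates of norm at most one. We identify actions with their features. A *block* is a set of coordinates that no observed feature mixes with other coordinates. Design matrices and regressions split over blocks.

**Absorbing states.** The state $\bot$ has one action $\mathbf o$, with reward $0$. The state $\top$ has one action $\mathbf w$, with reward $1$. Both are absorbing, so $V_t^\star(\top)=B_t$.

**Episodes.** Each construction is given a deterministic set of **active** episodes in the second half of the run. Except in Lemma 12, they satisfy $\alpha_k\ge L/\sqrt n$. In active episodes, settled pairs therefore have $\overline Q_t=\phi^\top\overline\theta_t$.

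The first $2M$ episodes start in $\bot$ and $\top$, $M$ times each. The episodes described below are active unless stated otherwise. Episodes with no assigned role start in $\bot$.

**Feeding.** Let $X$ be a set of features, and create a state with action set $X$ at each step in $I$. Add a new main coordinate, called a *feeder*, and a one-action state with that feature at each step $t\le h$. This state moves to the $X$-state with probability $1/(h-t+1)$, and otherwise to the next feeder state.

An episode started in the feeder reaches $X$ at a uniform step of $I$, independently of the pseudonoise. To *feed $X$ $N$ times* is to run $hN$ such episodes.

Each feeder coordinate is a block by itself, and no other coordinate leads to a feeder state. Feeders thus affect no decision, and we omit their coordinates and samples from now on. A state is **inner** if it lies in the support of the measure of a remaining coordinate. Only values at inner states enter the remaining regressions.

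**Norms.** Each MDP below uses at most $9m+O(1)\le d/10$ coordinates, including feeders. All coordinate rewards lie in $[0,1]$. All measures have $\ell_1$ norm at most $1$, except one in Lemma 8 whose norm is at most $d/4$. The norm bounds of Assumption 1 follow.

## C The Good Event and Decomposition of Q-values

In Appendices C–E there are $O(d)$ state-action pairs per step, and $\sigma_k\le G$ in active episodes. The **good event** consists of three statements.

1. For every pair, every successor of probability $p$, and every $N$, the first $N$ visits to the pair lead to that successor $Np\pm C(\sqrt{NpL}+L)$ times.
2. Feeding a set $N\ge n$ times produces $(1+o(1))N$ visits at every step of $I$.
3. In every active episode, $\|\xi_t\|_{\Sigma_t}\le C\sigma_k\sqrt{dL}$ for all $t$.

By Bernstein's inequality, Gaussian tails and a union bound, this event has probability $1-o(1)$. Given any history, statement 3 fails in the next episode with probability at most $K^{-2}$. We work on the good event and absorb this failure probability into $o(1)$ when computing conditional probabilities.

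Define the true parameter and the regression on true values by
$$\theta_t^\star=\theta^r_t+\sum_{s'}\psi_t(s')V^\star_{t+1}(s'),\qquad\widetilde\theta_t=\Sigma_t^{-1}\sum_i\phi_{ti}\big[r_{ti}+V^\star_{t+1}(s_{t+1,i})\big].$$
Put $e_t=\widetilde\theta_t-\theta_t^\star$ and $W_t=\overline V_t-V_t^\star$. Note that $e_t$ does not depend on the current pseudonoise.

**Lemma 4 (Decomposition).** *We have $\|e_t\|_{\Sigma_t}\le G$. If all inner states are settled in an active episode, then $|W_t|\le G/\sqrt n$ on inner states, and every settled pair satisfies*
$$(\overline Q_t-Q^\star_t)(s,a)\approx\phi_t(s,a)^\top(e_t+\xi_t)+\mathbb E_{s'|s,a}W_{t+1}(s').\tag{3}$$
*In that case also $W_t(\bot)\approx0$ and $W_t(\top)\approx0$.*

*Proof.* For a function $f$ on the inner states of step $t+1$, let $\widehat\psi f=\Sigma_t^{-1}\sum_i\phi_{ti}f(s_{t+1,i})$ and $\psi f=\sum_{s'}\psi_t(s')f(s')$. Then
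$$\Sigma_t(\widehat\psi f-\psi f)=\sum_i\phi_{ti}\big[f(s_{t+1,i})-\phi_{ti}^\top\psi f\big]-\lambda\psi f.$$
For a pair visited $N$ times, the brackets sum to at most $(CdL\sqrt N+\epsilon N)\|f\|_\infty\le G\sqrt N\|f\|_\infty$ in absolute value. Its feature has width at most $N^{-1/2}$. The last term has width at most $\sqrt\lambda\,d\|f\|_\infty$. Summing over pairs gives
$$\|\widehat\psi f-\psi f\|_{\Sigma_t}\le G\|f\|_\infty .$$
The first claim follows because $e_t=(\widehat\psi-\psi)V^\star_{t+1}-\lambda\Sigma_t^{-1}\theta_t^r$.

Next, $\overline\theta_t=\theta^\star_t+e_t+\xi_t+\widehat\psi W_{t+1}$. The two sides of (3) therefore differ by at most $\epsilon H+(G/\sqrt n)\|W_{t+1}\|_\infty$, with the norm taken over inner states. Hence
$$\|W_t\|_\infty\le(1+G/\sqrt n)\|W_{t+1}\|_\infty+G/\sqrt n.$$
Since $HG/\sqrt n=o(1)$, this gives $\|W_t\|_\infty\le G/\sqrt n$, and the error in (3) is negligible. The last claim follows by summing (3), as $\mathbf o$ and $\mathbf w$ have width at most $M^{-1/2}$. ∎

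## D Failure of Optimism

### D.1 Adding the Biases

Assume that there are at least $K/(6L)$ active episodes, all with $\sigma_k\in[\sigma,2\sigma]$, where $1\le\sigma\le G$. The corridor will have states $z_1,\dots,z_{h+1}$, and we set $z_{h+2}=\bot$.

**Definition (Bias gadget).** A *gadget of size* $\beta\le G$ consists of extra coordinates and states, a list of initial states, and a vector $v$, with the following properties.

- It uses at most $K/4$ episodes of the first half and at most $GM$ active episodes. None of them enters the corridor.
- The vector $v$ is a combination of side coordinates lying in a block of gadget coordinates, and $\|v\|_2\le\sqrt n$. At step $t\in I$ it has reward zero and measure $\tau(\delta_\top-\delta_{z_{t+1}})$, where $0\le\tau H\le C\beta$.
- With probability $1-o(1)$, after its episodes all its inner states are settled and
$$\|v\|_{\Sigma_t^{-1}}\le7,\qquad c\beta\le-v^\top e_t\le C\beta\qquad\text{for all }t\in I.\tag{4}$$

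**Lemma 5 (Corridor).** *Given a gadget of size $\beta$ with $\sigma\le c_0\sqrt H\beta/L$, there is an instance with $\mathbb E\,\mathrm{Regret}(K)\ge cK^{2/3}$.*

*Proof.* **Construction.** For small constants $c_1,c_2$, set
$$\Delta=\frac\sigma{\sqrt n},\qquad\kappa=\frac{c_1\Delta}{\beta+\sigma\sqrt L}\le\frac{c_1}{\sqrt{nL}},\qquad\gamma=c_2h\kappa\beta .$$
At step $t\le h+1$, a main coordinate $\mathbf z$ has reward $\Delta$ and measure $\delta_{z_{t+1}}$. A side coordinate $\mathbf r$ has reward $\Delta$. The state $z_1$ has the single action $\mathbf z$. For $t\in I$, the state $z_t$ has actions
$$x^+=\mathbf z+\kappa v,\qquad x^-=\mathbf z-\mathbf r.$$
The action $x^+$ is optimal, and it moves to $\top$ with probability $\kappa\tau\le G/\sqrt n$. Thus $V_t^\star(z_t)\le G/\sqrt n$ and $V^\star_1(z_1)\ge h\Delta\ge\gamma$.

At step 1, a main coordinate $\mathbf p$ has reward $V_1^\star(z_1)-\gamma$ and leads to $\bot$. After the gadget's episodes, we run four phases.

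1. Feed $\{\mathbf o+\mathbf r\}$ $n$ times. Start $M$ episodes in a state whose only action is $\mathbf p$.
2. Start $2n$ episodes in $z_1$.
3. Feed $\{\mathbf o+\mathbf r\}$ $M$ more times.
4. Start all remaining active episodes in a state with actions $\mathbf z$ and $\mathbf p$.

After the first $n$ episodes of phase 2, each $z_t$ has been visited at least $n/2$ times, whatever actions were chosen. One of $x^\pm$ then has width at most $2/\sqrt n$. Their difference $\kappa v+\mathbf r$ has width at most $3/\sqrt n$. Both therefore have width at most $5/\sqrt n$, and (3) applies from this time on.

**The surviving bias.** Fix $t\in I$ and a time between the middle of phase 2 and the first choice of $\mathbf z$ in phase 4. Let $n^\pm$ count the plays of $x^\pm$, and put $N=n^++n^-\in[n/2,2n]$. Define $q^\pm=(x^\pm)^\top e_t$ and $D=q^+-q^-$.

Let $S$ and $e^0$ be $\Sigma_t$ and $e_t$ computed without the corridor samples. For $S$, the vectors $\mathbf z$, $\mathbf r$ and $v$ lie in different blocks. By (4), $b:=-v^\top e^0\in[c\beta,C\beta]$. On the block of $\mathbf r$ the targets are exactly $\Delta\,\phi^\top\mathbf r$, so $\mathbf r^\top e^0=-\lambda\Delta\|\mathbf r\|_{S^{-1}}^2\approx0$.

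Let $\nu$ be the sum of $V^\star_{t+1}(s')-\mathbb EV^\star_{t+1}(s')$ over the plays of $x^+$. The good event gives $|\nu|\le Gn^{1/4}$. The normal equations read
$$S(e_t-e^0)=-J^+x^+-J^-x^-,\qquad J^+=n^+q^+-\nu,\quad J^-=n^-q^-.\tag{5}$$
Their $\mathbf z$-row gives $|J^++J^-|=\lambda|\mathbf z^\top\widetilde\theta_t|\le\lambda H+\sqrt\lambda\|e_t\|_{\Sigma_t}\le G$. Consequently
$$q^+\approx\frac{n^-}ND,\qquad J^\pm=\pm\frac{n^+n^-}ND+O(Gn^{1/4}).$$
Multiplying (5) by $(\kappa v+\mathbf r)^\top S^{-1}$ now yields
$$D\approx-\kappa b-\frac{n^+n^-}N\Big(\kappa^2\|v\|_{S^{-1}}^2+\|\mathbf r\|^2_{S^{-1}}\Big)D.$$
The parenthesis is at most $5/n$, and $n^+n^-/N\le n/2$. For some $\omega\in[2/7,1]$ we obtain
$$D\approx-\omega\kappa b,\qquad q^+\approx-\frac{n^-}N\,\omega\kappa b.\tag{6}$$

**Choices in the corridor.** The two actions have transition laws within $G/\sqrt n$ of each other, so (3) gives
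$$\overline Q_t(z_t,x^+)-\overline Q_t(z_t,x^-)\approx\big[\Delta+\kappa v^\top\theta_t^\star+D\big]+(\kappa v+\mathbf r)^\top\xi_t.\tag{7}$$
For small $c_1$, the bracket lies in $[\Delta/2,2\Delta]$.

In phase 2 we have $\mathbf r^\top\Sigma_t\mathbf r\le4n$, so the Gaussian term has standard deviation at least $\Delta/2$. In each of the last $n$ episodes of that phase, the agent thus reaches $z_t$ and plays $x^-$ with conditional probability at least $\Phi(-4)-o(1)$. By Azuma's inequality, with probability $1-o(1)$ we have $n^-\ge cn$ at every $t\in I$. By (6), we can fix $c_2$ so that from then on $q^+\le-3c_2\kappa\beta$, up to a negligible term.

After phase 3, $\mathbf r^\top\xi_t$ is negligible. With conditional probability $1-K^{-2}$, also $|\kappa v^\top\xi_t|\le C\kappa\sigma\sqrt L\le\Delta/4$ for all $t\in I$, provided $c_1$ is small. Then (7) is positive, and $x^+$ is greedy throughout the corridor.

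**The random walk.** Consider an episode of phase 4 such that $\mathbf z$ has not yet been chosen in that phase. At step 1, $\mathbf z$ is a block with deterministic targets, so $\mathbf z^\top e_1\approx0$. Summing (3) along the corridor gives, up to negligible terms,
$$\overline Q_1(\mathbf z)\le V_1^\star(z_1)-3\gamma+\mathbf z^\top\xi_1+\sum_{t\in I}(x^+)^\top\xi_t,\qquad\overline Q_1(\mathbf p)\approx V^\star_1(z_1)-\gamma.$$
Given the history, the Gaussian terms are independent, each with standard deviation at most $10\Delta$. Their sum is at most $C\Delta\sqrt{hL}$ with probability $1-K^{-2}$. Moreover
$$\frac{C\Delta\sqrt{hL}}\gamma=\frac C{c_1c_2}\bigg(\sqrt{\frac Lh}+\frac{\sigma L}{\beta\sqrt h}\bigg)\le1$$
when $c_0$ is small and $C_0$ is large. Hence the agent chooses $\mathbf p$, and the corridor data do not change.

By induction and a union bound, with probability $1-o(1)$ this happens throughout phase 4. That phase has at least $K/(7L)$ episodes. Each loses $\gamma\ge\sqrt{hL/n}$, and $h\ge L$, so the regret is at least $cK^{2/3}$. ∎

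### D.2 Very Small Noise

**Lemma 6.** *If there are at least $K/(6L)$ active episodes, all with $\sigma_k\le1$, then some instance has $\mathbb E\,\mathrm{Regret}(K)\ge cK^{2/3}$.*

*Proof.* At step 1, let main coordinates $\mathbf b$ and $\mathbf p$ lead to $\top$ with probabilities $\frac14$ and $\frac14+\frac1{8\sqrt n}$, and otherwise to $\bot$. Let a side coordinate $\mathbf u$ have measure $\frac14(\delta_\top-\delta_\bot)$. Using one-action initial states, play $\mathbf b$ and $\mathbf p$ $M$ times each, and $\mathbf b+\mathbf u$ once.

With probability $1/2$ this last sample leads to $\bot$. The $\mathbf u$-row of the normal equations then gives $(1+\lambda)\mathbf u^\top\widetilde\theta_1=-\mathbf b^\top\widetilde\theta_1<0$. Also $\mathbf u$ has width at most $2$.

In the remaining active episodes, offer $\mathbf b+\mathbf u/\sqrt n$ and $\mathbf p$. The first is better by $(H-1)/(8\sqrt n)$. Until it is played, (3) shows that with conditional probability $1-O(K^{-2})$ its estimate is below that of $\mathbf p$ by at least
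$$\big((H-1)/8-C\sqrt L\big)/\sqrt n>0.$$
So with probability $1/2-o(1)$ it is never played, and the regret is at least $cKH/(L\sqrt n)\ge cK^{2/3}$. ∎

## E Constructing Biased Directions

We keep the assumptions of Appendix D.1.

### E.1 Bias from Misspecification

**Lemma 7.** *If $\epsilon\sqrt K\ge\sqrt d$, there is a gadget of size $\epsilon H\sqrt K$.*

*Proof.* Take a main coordinate $\mathbf y$ and a side coordinate $\mathbf u$. The states $y_t^0$ and $y_t^1$ have the single actions $\mathbf y$ and $\mathbf y-\sqrt{n/K}\,\mathbf u$. The measure of $\mathbf y$ is uniform on $\{y^0_{t+1},y_{t+1}^1\}$ for $t\le h$, and is $\delta_\bot$ for $t=h+1$.

At $y_t^1$, the true kernel moves to $\top$ with probability $\epsilon/2$ and otherwise follows this measure. This is our only misspecified transition, and its $\ell_1$ error is $\epsilon$.

Start $\lfloor K/4\rfloor$ episodes of the first half in $y_1^0$. As $\epsilon H=o(1)$, both states are visited at least $K/10$ times at each $t\in I$. They are therefore settled, and $v=\sqrt n\,\mathbf u$ has width at most $2\sqrt{10}<7$.

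Their values are at most $\epsilon H^2=o(1)$, so
$$D_t:=V^\star_t(y^1_t)-V_t^\star(y^0_t)=\tfrac\epsilon2\big(B_{t+1}-V_t^\star(y_t^0)\big)\in[\epsilon H/5,\ \epsilon H/2].$$
On the block $\{\mathbf y,\mathbf u\}$, the targets defining $\widetilde\theta_t$ have means $\phi^\top\theta'$, where $\theta'=V^\star_t(y^0_t)\mathbf y-\sqrt{K/n}\,D_t\mathbf u$. We have $\sqrt\lambda\|\theta'\|_2=o(1)$. The block has two pairs, each with at most three successors. Grouping samples as in Lemma 4 therefore gives $\|\widetilde\theta_t-\theta'\|_{\Sigma_t}\le CH\sqrt L$ on this block.

Since $v^\top\theta^\star_t=0$, we get $-v^\top e_t=\sqrt KD_t+O(H\sqrt L)$. This implies (4), because $\epsilon\sqrt K\ge\sqrt{C_0L}$. ∎

### E.2 Bias from Regularization

**Lemma 8.** *For every $a\in[1,d]$ there is a gadget of size $\sqrt\lambda\,aH$.*

*Proof.* Take one side coordinate $\mathbf u$ with measure $\frac a8(\delta_\top-\delta_{z_{t+1}})$, and use no episodes. The vector $v=\sqrt\lambda\,\mathbf u$ has width $1$ and $v^\top\widetilde\theta_t=0$. Hence
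$$-v^\top e_t=\tfrac{\sqrt\lambda\,a}8\big(B_{t+1}-V^\star_{t+1}(z_{t+1})\big)=\Theta(\sqrt\lambda\,aH).\qquad∎$$

### E.3 Bias from Environment Noise

**Lemma 9.** *There is an absolute $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, there is a gadget of size $H\sqrt d$.*

*Proof.* **Construction.** For $j\in[m]$, take main coordinates $\mathbf b_j,\mathbf g_j$ and side coordinates $\mathbf u_j,\mathbf f_j$. At $t\in I$, the measure of $\mathbf b_j$ is $\frac12(\delta_\top+\delta_{F_j})$ and that of $\mathbf g_j$ is $\delta_{R_j}$.

The state $F_j$ has the single action $\mathbf o+\mathbf f_j$. The state $R_j$ has the two actions $\mathbf o\pm\sqrt{\lambda/n}\,\mathbf f_j$. Both states have value zero. Put
$$x_j=\mathbf g_j+\mathbf u_j/\sqrt n,\qquad v=m^{-1/2}\textstyle\sum_j\mathbf u_j .$$
Run the following phases, each for all $j$.

1. Feed $\{\mathbf b_j+\mathbf u_j\}$ once.
2. Feed $\{x_j\}$ $n$ times.
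3. Feed $\{x_j,\mathbf o\}$ $n$ times.
4. Feed $\{\mathbf b_j\}$ and $\{\mathbf g_j\}$ $M$ times each.

Fix $t\in I$ and $j$, and drop the index $j$. Let $A^+$ and $A^-$ count the phase-1 samples at step $t$ that lead to $\top$ and to $F$, and put $A=A^++A^-\le h$. Let $N$ be the current number of plays of $x$ at step $t$. During phase 3, $1-o(1)\le N/n\le2+o(1)$.

**Values in phase 3.** The state $F$ need not be settled yet, so we compute directly. All samples in the block of $\mathbf o$ have reward zero and successor $\bot$. On that block, $\|\widehat\theta_{t'}\|_2\le|\overline V_{t'+1}(\bot)|$ at every step $t'$. Since $\mathbf o^\top\xi_{t'}\approx0$, backward induction shows that both quantities are negligible.

The actions at $R$ have width at most $M^{-1/2}+n^{-1/2}$, so they are settled. Therefore
$$\overline V_{t+1}(R)\approx\sqrt{\lambda/n}\;|\mathbf f^\top\xi_{t+1}| .$$
If $F$ has been visited, its feature has width at most one, so $|\overline V_{t+1}(F)|\le G$ in every case of the definition of $\overline Q$. Backward induction also gives $|\overline V_{t+1}(\top)|\le G$.

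On the block $\{\mathbf g,\mathbf b,\mathbf u\}$, only $x$ and $\mathbf b+\mathbf u$ have been observed. Their mean targets are fitted exactly by a combination of $\mathbf g$ and $\mathbf b$ of norm at most $G$. Thus $\|\widehat\theta_t\|_2\le G$ on this block. The $\mathbf g$-row of the normal equations is
$$\lambda\,\mathbf g^\top\widehat\theta_t+N\big(x^\top\widehat\theta_t-\overline V_{t+1}(R)\big)=0.$$
It follows that
$$\overline Q_t(x)-\overline Q_t(\mathbf o)\approx x^\top\xi_t+\sqrt{\lambda/n}\;|\mathbf f^\top\xi_{t+1}|.\tag{8}$$

**Choices in phase 3.** The two Gaussians in (8) are independent, and $1/(N+\lambda)\le\|x\|^2_{\Sigma_t^{-1}}\le1/N$. The first therefore has standard deviation at least $(3n)^{-1/2}$, so negligible shifts change probabilities by $o(1)$. By Lemma 13(d), $x$ is chosen with conditional probability
$$\frac12+\frac{\arctan\rho}\pi+o(1),\qquad\rho^2=\frac{\lambda\,\|\mathbf f\|^2_{\Sigma_{t+1}^{-1}}}{n\,\|x\|^2_{\Sigma_t^{-1}}}.$$
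The noise level has cancelled from $\rho$. There are two cases.

- If $A^-=0$, then $\mathbf f^\top\Sigma_{t+1}\mathbf f=\lambda(1+N/n)$. Hence $\rho^2\ge N/(n+N)\ge1/3$, and the probability is at least $2/3-o(1)$.
- If $A^-\ge1$, then $\mathbf f=(\mathbf o+\mathbf f)-\mathbf o$ has width at most $2$. Hence $\rho^2\le9\lambda$, and the probability is $1/2+O(\sqrt\lambda)+o(1)$.

Each of the $hn$ episodes for this $j$ reaches the choice at step $t$ with probability $1/h$. By Azuma's inequality, with probability $1-o(1)$ the final counts satisfy, for all $t$ and $j$,
$$\frac Nn\ge\frac53-o(1)\ \text{ if }A^-=0,\qquad\frac Nn=\frac32+O(\sqrt\lambda)+o(1)\ \text{ if }A^-\ge1.\tag{9}$$

**The resulting bias.** After phase 4, $F$ has been visited at least $M/3$ times and is settled. The vector $\mathbf u=\sqrt n(x-\mathbf g)$ has width at most $\sqrt{n/N}+o(1)\le1$. Different $j$ lie in different blocks, so $v$ also has width at most one.

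The first claim of Lemma 4 gives $\mathbf g^\top\widetilde\theta_t\approx0$ and $\mathbf b^\top\widetilde\theta_t\approx B_{t+1}/2$. The $\mathbf u$-row of the normal equations is
$$\Big(\lambda+\frac Nn+A\Big)\mathbf u^\top\widetilde\theta_t+\frac N{\sqrt n}\,\mathbf g^\top\widetilde\theta_t+A\,\mathbf b^\top\widetilde\theta_t=A^+B_{t+1}.$$
Since $\mathbf u^\top\theta_t^\star=0$,
$$\mathbf u^\top e_t=\frac{B_{t+1}}2\bigg(\frac{A^+-A^-}{A+N/n+\lambda}+o(1)\bigg).$$
The fraction lies in $[-1,1]$. By (9), it is at most $Y_{tj}+C\sqrt\lambda+o(1)$, where
$$Y_{tj}=\frac{A^+-A^-}{A+3/2}-\frac1{40}\mathbb 1\{A^+=1,\ A^-=0\}.$$
Here $\frac1{40}=\frac1{1+3/2}-\frac1{1+5/3}$.

The first term of $Y_{tj}$ has mean zero by symmetry. As $A\sim\mathrm{Bin}(h,1/h)$, we have $\Pr(A=1)\ge1/3$, so $\mathbb EY_{tj}\le-1/240$. For fixed $t$, the variables $Y_{tj}\in[-1,1]$ are independent over $j$. Hoeffding's inequality gives $\frac1m\sum_jY_{tj}\le-1/300$ for all $t\in I$, except with probability $H\exp(-cm)=o(1)$.

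For small $\lambda_0$ we conclude that $cH\sqrt m\le-v^\top e_t\le H\sqrt m$, which is (4). ∎

## F Regret Bound

### F.1 The Cost of Large Noise

**Lemma 11.** *Let $1\le\varsigma\le G$. If there are at least $K/6$ active episodes, all with $\sigma_k\ge\varsigma$, then some instance has $\mathbb E\,\mathrm{Regret}(K)\ge c\varsigma dH\sqrt K$.*

*Proof.* Let a main coordinate $\mathbf z$ have reward $1/2$ and lead from $z_t$ to $z_{t+1}$, with $z_{h+2}=\bot$. Let side coordinates $\mathbf u_1,\dots,\mathbf u_m$ have reward $\varsigma\sqrt{m/K}$. The state $z_1$ has the single action $\mathbf z$. For $t\in I$, the actions at $z_t$ are
$$\mathbf z+m^{-1/2}\textstyle\sum_ja_j\mathbf u_j,\qquad a\in\{\pm1\}^m.$$
All rewards lie in $[0,1]$, and each sign $a_j=-1$ loses $2\varsigma/\sqrt K$.

Feed each $\{\mathbf o+\mathbf u_j\}$ $M$ times. With probability $1-o(1)$ this gives between $M/2$ and $2M$ visits at each step of $I$, and we assume so. Start all remaining active episodes in $z_1$. After $M$ of them, the average feature played at $z_t$ has width at most $M^{-1/2}$. Hence $\mathbf o$, $\mathbf u_j$ and $\mathbf z$ all have width at most $G/\sqrt M$. All actions are then settled, and the agent plays $a_j=\mathrm{sign}(\mathbf u_j^\top\overline\theta_t)$.

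Transitions are deterministic. On these coordinates we therefore have $\widehat\theta_t=\theta^\circ-\lambda\Sigma_t^{-1}\theta^\circ$, where
$$\theta^\circ=\theta_t^r+\overline V_{t+1}(z_{t+1})\mathbf z+\overline V_{t+1}(\bot)\mathbf o.$$
Let $U_t=\max\{|\overline V_t(z_t)|,|\overline V_t(\bot)|\}$, with $z_t=\bot$ for $t>h+1$. Whenever $\|\xi_t\|_{\Sigma_t}\le C\sigma_k\sqrt{dL}$,
$$U_t\le(1+G/M)(1+U_{t+1})+G\sigma_k/\sqrt M.$$
So $U_{t+1}\le G\sigma_k$ with probability $1-o(1)$ over the pseudonoise of the later steps. In that case
$$\mathbf u_j^\top\widehat\theta_t\le\varsigma\sqrt{m/K}+G\sigma_k/M\le(1+o(1))\,\sigma_k\sqrt{m/K}.$$

On the other hand, $\mathbf u_j^\top\Sigma_t\mathbf u_j\le\lambda+2M+K/m\le2K/m$. The independent Gaussian $\mathbf u_j^\top\xi_t$ thus has standard deviation at least $\sigma_k\sqrt{m/(2K)}$. Each sign is wrong with probability at least $\Phi(-2)-o(1)$. Summing over $hm$ signs and at least $K/7$ episodes proves the claim. ∎

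### F.2 The Cost of a Long Warmup

**Lemma 12.** *If $\alpha_k<L/\sqrt n$ in at least $K/6$ episodes of the second half, then some instance has $\mathbb E\,\mathrm{Regret}(K)\ge cK^{2/3}/L^2$.*

*Proof.* In $\lfloor n/(8L^2)\rfloor$ of these episodes, start in a state whose two actions are new main coordinates leading to $\bot$. Both have width at least $(\lambda+n/(8L^2))^{-1/2}>2\alpha_k$, so they tie at the default value. Give reward $0$ to an action that the tie-breaking rule picks with probability at least $1/2$, and reward $1$ to the other. ∎

### F.3 Putting It Together

**Proof of Theorems 1 and 2.** Take $\beta$ and $\sigma_\star$ from (2). By (1), $1\le\sigma_\star\le G$. The bound in Theorem 1 is of order $\sigma_\star dH\sqrt K$, which is $o(K^{2/3}/L^2)$. At least $K/6$ episodes of the second half fall in one of three classes.

1. *$\alpha_k<L/\sqrt n$.* Apply Lemma 12.
2. *$\alpha_k\ge L/\sqrt n$ and $\sigma_k>\sigma_\star$.* Make these episodes active and apply Lemma 11 with $\varsigma=\sigma_\star$.
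3. *$\alpha_k\ge L/\sqrt n$ and $\sigma_k\le\sigma_\star$.* Cover $[0,\sigma_\star]$ by $[0,1]$ and intervals $[\sigma,2\sigma]$ with $1\le\sigma\le\sigma_\star$, using at most $L$ intervals. One of them contains $\sigma_k$ for at least $K/(6L)$ of these episodes, which we make active. If it is $[0,1]$, apply Lemma 6. Otherwise apply Lemma 5.

Lemma 5 needs a gadget of size $\beta$. Lemma 7 supplies it if $\beta=\epsilon H\sqrt K$. Lemma 8 with $a=d$ supplies it if $\beta=\sqrt\lambda\,dH$. In the remaining case $\beta=H\sqrt d$ and $\lambda\le1/d\le\lambda_0$, so Lemma 9 supplies it. This proves Theorem 1.

Under the hypothesis of Theorem 2, class 2 is empty. The other instances have at most two actions per state and $O(d)$ states per step. ∎

**Proof of Corollary 3.** Repeat the proof using Lemma 9 when $\lambda\le\lambda_0$, and Lemma 8 with $a=\sqrt d$ otherwise. Define $\sigma_\star$ from the size of that gadget, which is at least $cH\sqrt d$.

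All instances are now exactly low-rank, with $\|\theta_t^r\|_2^2\le d/4$. The squared $\ell_1$ norms of their measures sum to at most $d/10+d/16\le d/4$. Halving $\phi$ and doubling $\theta^r$ and $\psi$ gives the required normalization. The algorithm with halved features and ridge parameter $\lambda$ is identical to the algorithm with the original features and ridge parameter $4\lambda$. It thus suffices to carry out the construction for $4\lambda$. ∎

## G Technical Lemmas

**Lemma 13.** *Let $\Sigma=\lambda I_d+\sum_i\phi_i\phi_i^\top$.*

*(a) The average of any $N$ of the observed features has width at most $N^{-1/2}$. This includes a feature observed $N$ times.*

*(b) For all $x$ and $y\ne0$, $\|x\|_{\Sigma^{-1}}\ge|x^\top y|/\|y\|_\Sigma$.*

*(c) If the mean target at each observed feature $\phi$ equals $\phi^\top\theta$, the ridge solution is $\theta-\lambda\Sigma^{-1}\theta$. Its Euclidean norm is at most $\|\theta\|_2$.*

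*(d) For independent standard Gaussians $Z_1,Z_2$ and $\rho\ge0$, $\Pr(Z_1+\rho|Z_2|>0)=\frac12+\frac1\pi\arctan\rho$.*

*Proof.* For (a), the average $x$ satisfies $Nxx^\top\preceq\Sigma$ by convexity. Part (b) is the Cauchy–Schwarz inequality. Part (c) follows from the normal equations and $0\prec\lambda\Sigma^{-1}\preceq I_d$. For (d), the complementary event is a planar cone of angle $\pi-2\arctan\rho$. ∎
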